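# Single-index slowly varying functions in extreme value index regression: minimax rates for the index parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-index regression for a positive extreme value index, the available error bound for the index parameter is $n^{-\beta/(2\beta+1)}$, where $\beta$ is the second-order parameter. We determine how far this rate improves when the slowly varying part of the tail shares the index. That part is assumed to be single-index up to an error of order $\tau^\eta$ at exceedance probability $\tau$, where $\beta\le\eta\le\infty$, and it need not be smooth in the covariate. The link is increasing and bi-Lipschitz. The unknown covariate density, on a ball of fixed dimension, is $t$-Hölder and bounded away from zero. For known $(\beta,\eta,t)$ we prove upper and lower bounds that match up to logarithmic factors. The minimax exponent has four regimes and exceeds $\beta/(2\beta+1)$ whenever $\eta>\beta$. It equals $\eta/(2\eta+1)$ if and only if $t\ge\min\{1/4,(\eta-\beta)/(2\eta+1)\}$. If the density is merely continuous, the exponent $\beta/(2\beta+1)$ cannot be improved uniformly, even when the whole conditional distribution is single-index.

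*Keywords: Extreme value index; Minimax lower bound; Pareto-type model; Second-order bias; Single index model*

*MSC codes: 62G32, 62C20, 62G20*

## 1 Introduction

The extreme value index (EVI) of a Pareto-type distribution is usually estimated from the exceedances of a high threshold, as in Hill (1975). If the threshold is exceeded with probability $\tau$, the stochastic error has order $(n\tau)^{-1/2}$. The slowly varying part of the tail adds a bias of order $\tau^\beta$, where $\beta$ is the second-order parameter. The best compromise is $n^{-\beta/(2\beta+1)}$, and no estimator has a uniformly better rate (Hall and Welsh 1984, Drees 2001).

For data with covariates, Wang and Tsai (2009) took the logarithm of the EVI to be linear. Yoshida (2022) proposed the single-index model $\gamma(x^\top\theta)$, and Gardes and Podgorny (2025) studied more general dimension reduction for the EVI. For the parameter $\theta$, Theorem 1 of Yoshida (2022) states the mean squared error bound $O((n\tau)^{-1})+O(\tau^{2\beta})$, which again gives the Hall–Welsh rate.

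In that model the slowly varying function $L(y|x)$ may depend on the whole covariate. Remark 1 of the same paper considers letting $L$ depend only on $x^\top\theta$. It sets this assumption aside as unimportant, because the peak over threshold likelihood does not use $L$. Asymptotic forms of the assumption underlie tail dimension reduction (Gardes 2018, Aghbalou et al. 2024). We ask what it is worth for estimating $\theta$.

Classical single-index theory does not answer this question. Its root-$n$ results rely on a smooth regression function (Härdle et al. 1993, Hristache et al. 2001) or on a linearity condition for the covariates (Li 1991, Lanteri et al. 2022). Here only $\gamma$ is regular. The function $L$ may oscillate arbitrarily along the index, it may be single-index only approximately, and the covariate density is unknown.

Suppose that $L$ is single-index up to an error $\tau^\eta$ and that the density is $t$-Hölder. Under the conditions of Section 3, which include an increasing link, we show that the minimax rate for $\theta$ is $n^{-r}$ up to logarithms, where

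$$
r=\min\left\{\frac{\eta}{2\eta+1},\ \max\left[\frac{\beta+t}{2\beta+1},\ \frac{2t\eta}{\eta-\beta+t\min(2\eta+1,\,4\beta+2)}\right]\right\}.
$$

A bias that is a function of the index should cancel between observations with the same index. The cancellation is imperfect when oscillations of $L$ are aligned with oscillations of the density, and the formula measures this effect.

The proofs draw on several earlier ideas. Alternating sums along paths come from approximation by ridge functions (Diliberto and Straus 1951, Braess and Pinkus 1993). We also use differences of matched pairs (Ahn and Powell 1993), $U$-statistics for quadratic functionals (Bickel and Ritov 1988), and estimation by pairwise tests (Birgé 1983). Perturbing the design and the response with common random signs follows Robins et al. (2009), and Shah and Peters (2020) hide conditional dependence in fine structure in a related way. Our lower bound must do this at all relevant threshold levels at once, with a different spatial scale for each level. No theorem of Yoshida (2022) is used.

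Section 2 gives the model and the estimator, Section 3 states the theorems, and Section 4 concludes. The Appendix contains auxiliary facts, technical lemmas and the proofs.

## 2 Single Index Model

### 2.1 Model setting

We observe independent copies of $(Y,X)$, where $Y>0$ and $X$ lies in the closed unit ball $\mathcal X$ of $\mathbb R^p$, with $p\ge2$ fixed. For a unit vector $\theta$,

$$
P(Y>y|X=x)=y^{-1/\gamma(x^\top\theta)}L(y|x),\qquad y>1. \tag{1}
$$

Fix $\kappa\ge10$, $0<\beta<\infty$ and $\beta\le\eta\le\infty$. We require measurable functions $\ell_0$ and $L_0$ such that, for all $y>1$ and $x\in\mathcal X$,

$$
|L(y|x)-\ell_0(x)|\le\kappa y^{-\beta/\gamma(x^\top\theta)}, \tag{2}
$$

$$
|L(y|x)-L_0(y|x^\top\theta)|\le\kappa y^{-\eta/\gamma(x^\top\theta)}. \tag{3}
$$

Inequality (2) is a uniform Hall condition, and $\beta$ corresponds to $\beta_{inf}$ in Yoshida (2022). When $\eta=\infty$, error terms with exponent $\eta$ are zero and fractions involving $\eta$ are read as limits.

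**Remark 1.** Together, (2) and (3) force $\ell_0$ to be a function of the index. For $\eta=\beta$, this is all that (3) adds. For $\eta=\infty$, $L$ is exactly single-index. An intermediate example is $L=\ell_0(z)+\ell_1(z)y^{-\beta/\gamma(z)}+\ell_2(x)y^{-\eta/\gamma(z)}$, with $z=x^\top\theta$.

### 2.2 Estimation procedure

We compare candidate directions in pairs. Let $v_+\ne v_-$ be unit vectors and put $\varepsilon=\|v_+-v_-\|$. The test between them uses three independent samples of size $n$. Its tuning parameters are listed in Section 2.3.

**Step 1 (threshold, first sample).** Let $\hat\gamma(x)$ be the average of $\log(Y_i/w_0)$ over the observations with $\|X_i-x\|\le n^{-2c_0}$ and $Y_i>w_0$.

If $\varepsilon>n^{-c_0}$, put $x_*=(v_+-v_-)/(2\varepsilon)$. Choose $v_+$ if $\hat\gamma(x_*)>\hat\gamma(-x_*)$, choose $v_-$ otherwise, and stop.

If $\varepsilon\le n^{-c_0}$, set $w=\tau^{-\hat\gamma(0)}$ and

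$$
z_\pm(x)=x^\top v_\pm,\qquad u(x)=\frac{z_+(x)-z_-(x)}{\varepsilon},\qquad \mathcal R=\{|u(x)|\le\tfrac12,\ \|x_\perp\|\le\tfrac12\},
$$

where $x_\perp$ is the component of $x$ orthogonal to $v_+$ and $v_-$.

**Step 2 (centering, second sample).** We use $K$ blocks, located at $a_k=10kH$ for $k=1,\dots,K$. Let $\hat c_k$ be the average of $\log(Y_i/w)$ over the first $n_0$ observations with $Y_i>w$, $X_i\in\mathcal R$ and $z_+(X_i)\in[a_k+0.2H,a_k+0.3H]$. The residual for block $k$ is

$$
V^{(k)}=\{\log(Y/w)-\hat c_k\}I(Y>w).
$$

**Step 3 (paths, third sample).** Divide $\mathbb R$ into *bins* of length $h$, and each bin into $Q$ equal *sub-bins*. For a sign $\sigma$ and a bin $I$, define the cell

$$
\mathcal C_\sigma(I)=\{x\in\mathcal R:\ z_\sigma(x)\in I,\ \tfrac14\le-\sigma u(x)\le\tfrac12\}.
$$

These cells are disjoint. A path in block $k$ starts from a point $B_0$ drawn uniformly on $[a_k,a_k+\varepsilon]$. For $j=1,\dots,2J$, let $\sigma=+$ if $j$ is odd and $\sigma=-$ if $j$ is even. Take the first unused observation in $\mathcal C_\sigma(I)$, where $I$ is the bin of $B_{j-1}$. Let $A_j$, $B_j$ and $V_j$ be its values of $z_\sigma$, $z_{-\sigma}$ and $V^{(k)}$. Then $\varepsilon/4\le B_j-A_j\le\varepsilon/2$.

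Put $\Lambda_j=Q$ if $B_j$ and $A_{j+1}$ share a sub-bin, and $\Lambda_j=0$ otherwise. The path sum is

$$
S=\sum_{j=1}^{2J}(-1)^jV_j+\sum_{j=1}^{2J-1}(-1)^j(V_j-V_{j+1})(\Lambda_j-1). \tag{4}
$$

Run $N$ paths in each block, and let $\hat S$ be the average of the $KN$ sums.

**Step 4 (fine-scale energy, third sample).** Let $\varphi_s=s^{-1}(I_{[-s,0)}-I_{[0,s)})$ and $\omega_k(b)=\min\{1,(3-|b-a_k|/H)_+\}$. For each scale $s\in\mathcal S$ and each sign $\sigma$, compute

$$
\hat{\mathcal E}_\sigma(s)=\frac{1}{KHn(n-1)}\sum_k\sum_{i\ne i'}\int\omega_k^2\,\Gamma_{ki}\Gamma_{ki'},\qquad
\Gamma_{ki}(b)=V_i^{(k)}I_{\mathcal R}(X_i)\varphi_s(b-z_\sigma(X_i)).
$$

**Step 5 (decision).** If $\max_\sigma\hat{\mathcal E}_\sigma(s)>e_s^2$ for some $s\in\mathcal S$, take the largest such $s$ and choose the direction with the larger energy. Otherwise choose $v_+$ if $\hat S>c_*\tau H$, and $v_-$ if not. If any step runs out of observations, choose $v_+$.

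The idea behind (4) is as follows. If $\theta=v_-$, observations $2i-1$ and $2i$ have nearly the same index, and their contributions nearly cancel in mean. If $\theta=v_+$, this holds for observations $2i$ and $2i+1$, so $V_{2J}-V_1$ survives. The second sum corrects for oscillations of $L$ inside a bin. Step 4 uses the fact that strong oscillations reveal the direction themselves.

To estimate $\theta$ from $n$ observations in total, let $B$ be the least odd integer above $8(8p+1)\log n$, and put $n'=\lfloor n/(3B)\rfloor$. Take an $n^{-8}$-net of the sphere with $O(n^{8p})$ points. For each pair of net points at distance at least $\varepsilon_{n'}$, run the test, with $n'$ in place of $n$, on $B$ disjoint batches and take the majority decision. The estimator $\hat\theta$ is the first net point that loses no comparison, or a fixed point if there is none.

### 2.3 Tuning parameter selection

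Let $t\le1/4$ be a Hölder exponent of the covariate density. The free parameter is $\zeta\in[0,1/(2\beta+1)]$, which sets the exceedance rate. Define

$$
R_1(\zeta)=\frac{2t+(\beta-t)\zeta}{2t+1},\qquad R_2(\zeta)=\beta\zeta+2t\{1-(2\beta+1)\zeta\},
$$

$$
R=\min\{(1-\zeta)/2,\ \eta\zeta,\ \max(R_1(\zeta),R_2(\zeta))\},
$$

where $\eta\zeta$ is omitted if $\eta=\infty$. Writing $\lambda=\log n$, we take

$$
\begin{gathered}
\tau=n^{-\zeta}\lambda^{-3/\beta},\quad \varepsilon_n=n^{-R}\lambda^{4+3/\beta},\quad h=\lambda^2/n,\quad c_0=\{4(p+\kappa^2/\beta)\}^{-1},\quad w_0=n^{2c_0\kappa/\beta},\\
J=\lceil\lambda\tau^\beta/\varepsilon\rceil+100,\quad H=J\varepsilon,\quad K=\lfloor1/(H\lambda)\rfloor,\quad N=\lfloor n\varepsilon/\lambda\rfloor,\\
n_0=\lfloor n\tau H/\lambda\rfloor,\quad e_s=\tau\varepsilon s^{-t}\lambda^{-2}.
\end{gathered}
$$

The constant $c_*$ is given by Lemma 2. The remaining choices depend on two cases.

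- **Case I, $R\le R_1(\zeta)$.** Take $Q=\lceil n^{1-\zeta-2R}\rceil$ and $\mathcal S=\emptyset$.
- **Case II, $R>R_1(\zeta)$.** Take $Q=1$ and $\mathcal S=\{s=h2^{-i}:\ i=0,1,\dots,\ Js^t\ge1/\lambda\}$.

**Remark 2.** Exceedances of a common threshold concentrate where the tail is heaviest (Yang 2025). Our blocks cover an index range of length only $O(1/\log n)$, on which the exceedance probability stays of order $\tau$.

## 3 Asymptotic Theory

For $0<t\le1$, let $\mathcal P=\mathcal P(\beta,\eta,t)$ be the class of distributions that satisfy the following conditions.

- **(C1)** The density $f$ of $X$ relative to the uniform distribution on $\mathcal X$ satisfies $\kappa^{-1}\le f\le\kappa$ and $|f(x)-f(x')|\le\kappa\|x-x'\|^t$.
- **(C2)** On $[-1,1]$, $\kappa^{-1}\le\gamma\le\kappa$, and $\kappa^{-1}(z'-z)\le\gamma(z')-\gamma(z)\le\kappa(z'-z)$ for $z<z'$.
- **(C3)** Relations (1)–(3) hold with $\kappa^{-1}\le\ell_0\le\kappa$.

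Condition (C2) identifies $\theta$, including its sign. Further smoothness of the link would not change the rate, because the lower bound uses analytic links. Condition (C3) imposes no continuity in the covariate. All constants below depend only on $p,\kappa,\beta,\eta,t$ and $\zeta$.

**Theorem 1.** *Let $t\le1/4$, $0\le\zeta\le1/(2\beta+1)$ and $\tau_n=n^{-\zeta}$. For large $n$, the estimator of Section 2 satisfies*

$$
\sup_{\mathcal P}E\|\hat\theta-\theta\|^2\le C(\log n)^{9+6/\beta}\left[\frac1{n\tau_n}+\tau_n^{2\eta}+\tau_n^{2\beta}\min\left\{(n^2\tau_n^{2\beta+1})^{-\frac{2t}{2t+1}},\ (n\tau_n^{2\beta+1})^{-4t}\right\}\right].
$$

The usual squared bias $\tau_n^{2\beta}$ is thus multiplied by a negative power of $n$. To describe the best choice of $\zeta$, put

$$
r_0=\frac\eta{2\eta+1},\quad r_1=\frac{\beta+t}{2\beta+1},\quad r_2=\frac{2t\eta}{\eta-\beta+t(2\eta+1)},\quad r_3=\frac{2t\eta}{\eta-\beta+2t(2\beta+1)},
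$$

and $r=\min\{r_0,\max(r_1,r_2,r_3)\}$.

**Theorem 2.** *Let $0<t\le1$. For large $n$,*

$$
c\,n^{-2r}(\log n)^{-8}\le\inf_{\tilde\theta}\sup_{\mathcal P}E\|\tilde\theta-\theta\|^2\le C\,n^{-2r}(\log n)^{9+6/\beta},
$$

*where the infimum is over all estimators, possibly randomized. Moreover, $r=r_0$ if and only if*

$$
t\ge t^*:=\min\left\{\frac14,\ \frac{\eta-\beta}{2\eta+1}\right\}.
$$

Each of the four exponents occurs, as the following values show.

| $(\beta,\eta,t)$ | $\beta/(2\beta+1)$ | $r$ |
|---|---|---|
| $(1,\,2,\,1)$ | 0.333 | $r_0=0.400$ |
| $(1,\,2,\,0.1)$ | 0.333 | $r_1\approx0.367$ |
| $(0.01,\,0.3,\,0.1)$ | 0.010 | $r_2\approx0.133$ |
| $(0.25,\,4,\,0.2)$ | 0.167 | $r_3\approx0.368$ |

We now compare $r$ with the Hall–Welsh exponent $\beta/(2\beta+1)$. If $\eta=\beta$, the two coincide for every $t$. Hence no estimator has a uniformly better exponent in the model of Yoshida (2022), which places no single-index restriction on $L$. If $\eta>\beta$, then $r$ is strictly larger for every $t>0$. Once $t\ge t^*$, and in particular for Lipschitz densities, the second-order parameter disappears from the exponent.

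On the other hand, $r\to\beta/(2\beta+1)$ as $t\downarrow0$, for every $\eta$. Suppose that the Hölder bound in (C1) is replaced by continuity, as in Yoshida (2022). The resulting class contains $\mathcal P(\beta,\eta,t)$ for all $t>0$, so no exponent above $\beta/(2\beta+1)$ is attainable uniformly on it, even when $\eta=\infty$.

The distributions in the lower bound have $Y\ge1$, smooth $f$, and smooth $L$ with $L(y|x)=1$ for large $y$. They therefore also satisfy the exact Hall expansion assumed in that paper.

## 4 Conclusion

Under (C1)–(C3), single-index structure of $L$ beyond the order $\beta$ improves the estimation of $\theta$ by a power of $n$, and Theorem 2 gives that power. The gain vanishes as the smoothness of the covariate density tends to zero.

A logarithmic gap remains between the bounds. The estimator uses the parameters of the class and searches a fine net, so it establishes attainability and is not proposed for data analysis. We have not treated adaptation, growing dimension, or the rate for the link function.

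## Appendix A: Averaging and smoothing

Throughout, $n$ is large. "With high probability" means with probability tending to one. Such statements, and all order symbols, are uniform over $\mathcal P$ and over the pair $(v_+,v_-)$. In Appendices A and B we assume $t\le1/4$.

For a function $F$ on $\mathbb R$, let $\bar F$ and $\tilde F$ be the step functions obtained by averaging $F$ over bins and over sub-bins. Put $\Delta_sF=F(\cdot+s)-F$ and

$$
M_\nu(F)=\sup_{0<s\le h}s^{-t}\|\Delta_sF\|_\nu,\qquad \nu=1,2.
$$

Since $|F-\bar F|\le h^{-1}\int_{-h}^h|\Delta_sF|\,ds$, and likewise for sub-bins,

$$
\|F-\bar F\|_\nu\le2h^tM_\nu(F),\qquad \|F-\tilde F\|_\nu\le2(h/Q)^tM_\nu(F). \tag{5}
$$

If $F$ is constant on bins, then $\|\Delta_sF\|_\nu=(s/h)^{1/\nu}\|\Delta_hF\|_\nu$ for $s\le h$. In that case

$$
M_\nu(F)=h^{-t}\|\Delta_hF\|_\nu. \tag{6}
$$

**Lemma 1.** *Let $q$ be bounded and measurable. Let $F\in L^2$ have compact support and $\bar F=0$, and let $\mathcal W$ be the $2h$-neighbourhood of its support. Then*

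$$
\Big|\int qF\Big|\le CM_2(F)\sum_{s\in\{h,h/2,\dots\}}s^t\|\varphi_s*q\|_{L^2(\mathcal W)}.
$$

*Proof.* Let $T_s(b)=(s-|b|)_+/s^2$ and $q^s=T_s*q$. Then

$$
s\,(q^s)'=\varphi_s*q. \tag{7}
$$

As $\bar F=0$, Poincaré's inequality on each bin and (5) give $|\int q^hF|\le Ch^tM_2(F)\|\varphi_h*q\|_{L^2(\mathcal W)}$.

The identity $4T_{2s}=T_s(\cdot-s)+2T_s+T_s(\cdot+s)$ gives

$$
\int(q^s-q^{2s})F=\tfrac14\int\Delta_sq^s\,\Delta_sF.
$$

By (7), the modulus of this integral is at most $s^tM_2(F)\|\varphi_s*q\|_{L^2(\mathcal W)}$. Sum over $s=h/2,h/4,\dots$ and use $q^s\to q$ in $L^2_{\rm loc}$. ∎

Let $\varepsilon\le n^{-c_0}$, and let $g_\sigma(a,u)$ be the density of $(z_\sigma(X),u(X))$ on the event $X\in\mathcal R$. The set $\mathcal R\cap\{|z_\sigma|\le1/2\}$ lies inside $\mathcal X$. By (C1), $g_\sigma$ is therefore $t$-Hölder and bounded away from $0$ and $\infty$ on $[-1/2,1/2]^2$. Extending it to the plane and mollifying at a scale $\varrho\in(0,1)$ gives

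$$
g_\sigma=g^{(1)}+g^{(2)},\qquad {\rm Lip}(g^{(1)})\le C/\varrho,\qquad |g^{(2)}|\le C\varrho^t. \tag{8}
$$

Both parts have sup norm and Hölder constant at most $C$.

## Appendix B: Technical lemmas

Integrating (1) and using (2), we obtain for large $w$, with $\gamma=\gamma(x^\top\theta)$,

$$
\begin{gathered}
P(Y>w|x)\asymp w^{-1/\gamma},\qquad E[\log^2(Y/w)|x,Y>w]\le C,\\
E[\log(Y/w)|x,Y>w]=\gamma+O(w^{-\beta/\gamma}).
\end{gathered} \tag{9}
$$

For $\|x\|\le1/2$, the average $\hat\gamma(x)$ has at least $cn^{1/2}$ terms with high probability, and its bias is $O(n^{-2c_0})$. Since $2c_0\le1/4$,

$$
\hat\gamma(x)-\gamma(x^\top\theta)=O_P(n^{-2c_0}). \tag{10}
$$

In Lemmas 2–6 we assume $\theta\in\{v_+,v_-\}$ and $\varepsilon_n\le\varepsilon\le n^{-c_0}$. We condition on the first sample and assume $|\hat\gamma(0)-\gamma(0)|\le1/\lambda$. With $D=R-\beta\zeta$, the choices of Section 2.3 give

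$$
\begin{gathered}
h^{1/2}\le\varepsilon,\qquad \tau^\eta\le\varepsilon/\lambda,\qquad \lambda\tau^\beta\le H\le2\lambda^{-2},\\
J\le n^D\lambda^{-4}+101,\qquad n\tau\varepsilon^2\ge n^{1-\zeta-2R}\lambda^8.
\end{gathered} \tag{11}
$$

In particular, $KH\asymp1/\lambda$, and $s/\varepsilon\le s^t$ for $s\le h$. Put

$$
\delta=(h/Q)^t+h^t(h/\varepsilon)^t.
$$

The inequality $R\le R_1(\zeta)$ is equivalent to $D\le t(2-\zeta-2R)$, and $2-\zeta-2R\ge1$. In Case I we have $\delta\le2\lambda n^{-t(2-\zeta-2R)}$. In Case II we have $R\le R_2(\zeta)$. Hence

$$
\begin{aligned}
&\text{Case I:}&& J\delta\to0;\\
&\text{Case II:}&& t<D\le2t\{1-(2\beta+1)\zeta\},\qquad \lambda^2Jh^{2t}\to0.
\end{aligned} \tag{12}
$$

In both cases $J\delta^2\to0$.

Call a number $c_k$ *admissible* if $\gamma(a_k+0.1H)\le c_k\le\gamma(a_k+0.4H)$.

**Lemma 2.** *Let $c_k$ be admissible and $V=\{\log(Y/w)-c_k\}I(Y>w)$. There is a measurable $q$ such that, whenever $|x^\top\theta-a_k|\le4H$,*

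$$
E[V^2|x]\le C\tau,\qquad |E[V|x]-q(x^\top\theta)|\le C\tau^{1+\eta},\qquad |q(x^\top\theta)|\le q_\infty, \tag{13}
$$

*with $q_\infty=C\tau H$. In this range, $E[V|x]\le0$ if $x^\top\theta\le a_k+0.02H$, and $E[V|x]\ge2c_*\tau H$ if $x^\top\theta\ge a_k+0.45H$, for a constant $c_*>0$.*

*For $V=I(Y>w)$, (13) holds with $q_\infty=C\tau$.*

*Proof.* In this range $|x^\top\theta|\le11/\lambda$. Since $\log(1/\tau)=O(\lambda)$, we have $w^{-1/\gamma(x^\top\theta)}\asymp\tau$. By (9),

$$
E[V|x]=P(Y>w|x)\{\gamma(x^\top\theta)-c_k+O(\tau^\beta)\}.
$$

Also $E[V|x]=\int_w^\infty P(Y>y|x)\,dy/y-c_kP(Y>w|x)$. Define $q$ by replacing $L$ with $L_0$ in this last expression. The claims follow from (3), (9), (C2) and $\tau^\eta\le\tau^\beta\le H/\lambda$. The indicator is treated in the same way. ∎

We set $q=0$ outside $[a_k-4H,a_k+4H]$.

Extend the second and third samples to infinite i.i.d. sequences, and run Steps 2 and 3 on the extensions. The observations that fall in disjoint sets form independent i.i.d. lists. Hence the $\hat c_k$ are independent averages of $n_0$ i.i.d. terms. The paths are also independent, and each step draws afresh from the law of $(Y,X)$ conditioned on the current cell. Since $J\ge100$ and $h/\varepsilon\to0$, every path in block $k$ satisfies

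$$
|A_1-a_k|\le0.02H,\qquad a_k+0.45H\le B_{2J}\le a_k+1.1H. \tag{14}
$$

For a step with sign $\sigma$, write $g(a,u)=g_\sigma(a,-\sigma u)$ and $G(a)=\int_{1/4}^{1/2}g(a,u)\,du$. Given the past and $A_j=a$, the variable $B_j$ has density

$$
\Psi(a,b)=\frac{g(a,(b-a)/\varepsilon)}{\varepsilon G(a)}\,I(\varepsilon/4\le b-a\le\varepsilon/2).
$$

The Hölder property gives, for $|s|\le h$,

$$
\|\Psi(a,\cdot+s)-\Psi(a,\cdot)\|_1+\|\Psi(a+s,\cdot)-\Psi(a,\cdot)\|_1\le C(|s|/\varepsilon)^t. \tag{15}
$$

If $B_{j-1}$ has density $\pi$, put $\rho=\bar\pi/\bar G$. Then $A_j$ has density $\rho G$, and $B_j$ has density

$$
\mathcal T\pi(b)=\int_{1/4}^{1/2}\rho(b-\varepsilon u)\,g(b-\varepsilon u,u)\,du.
$$

The linear operator $\mathcal T$ depends on $j$ only through its parity. Let $\pi_j$ be the density of $B_j$.

**Lemma 3.** *We have $\sum_{j=0}^{2J}\pi_j\le C/\varepsilon$. With high probability, Steps 2 and 3 use only the first $n$ observations of each sequence.*

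*Proof.* We have $\Psi\le C/\varepsilon$ and $A_{j+1}-A_j\ge\varepsilon/4-h$. For each $b$, at most two of the terms $\Psi(A_j,b)$ are therefore nonzero. Taking expectations proves the first claim.

A cell can be visited from only one block. Each path visits it at most once, and does so with probability at most $Ch/\varepsilon$. Its number of visits is thus binomial with mean at most $C\lambda$. Its number of observations is binomial with mean at least $c\lambda^2$. By Chernoff's bounds, it is exhausted with probability at most $e^{-c'\lambda^2}$. At most $n$ cells can be visited.

In Step 2, the number of eligible observations in a block is binomial with mean at least $cn\tau H\ge c/\varepsilon\ge cn^{c_0}$. The same bounds apply. ∎

**Lemma 4.** *Let $\pi$ be supported in $[-1/4,1/4]$ and let $\nu\in\{1,2\}$. Then*

$$
M_\nu(\mathcal T\pi)\le\tfrac12M_\nu(\pi)+C\|\pi\|_\nu,\qquad M_\nu(\pi-\rho G)\le C\{M_\nu(\pi)+\|\pi\|_\nu\}.
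$$

*Proof.* Averaging over bins is a contraction that commutes with $\Delta_h$, and $|\Delta_h(1/\bar G)|\le Ch^t$. By (6),

$$
M_\nu(\rho)\le C\{M_\nu(\pi)+\|\pi\|_\nu\},\qquad\|\rho\|_\nu\le C\|\pi\|_\nu.
$$

The second claim follows because $G$ is Hölder.

For the first claim, split $g$ as in (8). By Minkowski's inequality, the contribution of $g^{(2)}$ to $\|\Delta_s\mathcal T\pi\|_\nu$ is at most $C\varrho^t\|\Delta_s\rho\|_\nu+Cs^t\|\rho\|_\nu$.

The part with $g^{(1)}$ equals

$$
\int\rho(a)\,\varepsilon^{-1}g^{(1)}(a,(b-a)/\varepsilon)\,I(\varepsilon/4\le b-a\le\varepsilon/2)\,da.
$$

When $b$ increases by $s$, the change in this kernel is bounded by a function of $b-a$ with integral at most $Cs/(\varrho\varepsilon)$. By Young's inequality, its contribution is at most $C\varrho^{-1}s^t\|\rho\|_\nu$. Now take $\varrho$ to be a small constant. ∎

**Lemma 5.** *Let $S$ be the sum (4) in block $k$, formed with a function $V$ of $Y$ that satisfies (13) with $q_\infty\le C\tau$. Put $\mu=I(\theta=v_+)E[V_{2J}-V_1]$. Then*

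$$
|ES-\mu|\le CJ(q_\infty\delta+\tau^{1+\eta}),\qquad {\rm Var}(S)\le CJ\tau Q\lambda. \tag{16}
$$

*If $Q=1$, we also have*

$$
|ES-\mu|\le\frac{C\sqrt H}{\varepsilon}\sum_{s\in\{h,h/2,\dots\}}s^t\|\omega_k\,(\varphi_s*q)\|_2+CJ\tau^{1+\eta}. \tag{17}
$$

*Proof.* Call $j\in\{1,\dots,2J-1\}$ *matched* if it is even and $\theta=v_+$, or odd and $\theta=v_-$. The true index values of observations $j$ and $j+1$ are $(B_j,A_{j+1})$ if $j$ is matched, and $(A_j,B_{j+1})$ otherwise. We can write

$$
S=I(\theta=v_+)(V_{2J}-V_1)+\sum_jU_j,\qquad U_j=(-1)^j(V_j-V_{j+1})\{\Lambda_j-I(j\text{ unmatched})\}.
$$

Let $\mathcal F_j$ be generated by $B_0$ and the first $j$ observations of the path, and let it be trivial for $j<0$. With $G$ referring to step $j+1$,

$$
E[\Lambda_j|\mathcal F_j]=(\tilde G/\bar G)(B_j)\le C.
$$

Hence $EU_j^2\le C\tau Q$. Also, replacing each $V$ by $q$ at the true index changes the conditional means below by $O(\tau^{1+\eta})$.

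Put $l=\lceil\lambda\rceil$, and let $\pi$ be the density of $B_j$ given $\mathcal F_{j-l}$. We claim that $M_1(\pi)\le C$. For $j<l$, this follows from Lemma 4 and $M_1(\pi_0)\le2$. For $j\ge l$, the density $\pi$ results from $l$ steps applied to the uniform density on one bin, for which $M_1=2h^{-t}$. Lemma 4 then gives $M_1(\pi)\le2^{1-l}h^{-t}+C$, which is bounded.

Write $E'$ for expectation given $\mathcal F_{j-l}$. If $j$ is matched,

$$
E'[\{q(B_j)-q(A_{j+1})\}\Lambda_j]=\int q\,\frac{\pi(\tilde G-G)+G(\pi-\tilde\pi)}{\bar G}. \tag{18}
$$

By (5), this is $O(q_\infty(h/Q)^t)$.

If $j$ is unmatched, there are two terms. First, the function $\tilde G/\bar G-1$ is $O(h^t)$ and has zero bin averages. By (5) and (15), its integral against $\Psi(A_j,\cdot)$ is $O(h^t(h/\varepsilon)^t)$. Thus $E'[q(A_j)(\Lambda_j-1)]=O(q_\infty\delta)$.

Second, let $q^*(a)=\int q(b)\Psi(a,b)\,db$, with the kernel of step $j+1$. Then

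$$
E'[q(B_{j+1})(\Lambda_j-1)]=\int\frac{q^*G}{\bar G}\,(\tilde\pi-\bar\pi).
$$

By (15), the first factor varies by $O(q_\infty(h/\varepsilon)^t)$ on each bin. The second has zero bin averages and $L^1$ norm $O(h^t)$. This term is therefore $O(q_\infty\delta)$ as well.

We have shown that $|E'U_j|\le C(q_\infty\delta+\tau^{1+\eta})$, which gives the first bound in (16). The variables $U_j-E[U_j|\mathcal F_{j-l}]$ are uncorrelated at lags above $l$. Hence

$$
{\rm Var}(S)\le CJl\tau Q+CJ^2(q_\infty\delta+\tau^{1+\eta})^2.
$$

The last term is $O(J\tau)$, because $J\delta^2\le1$ and $J\tau^\eta\le H$. This proves (16).

Now let $Q=1$. Then $\Lambda_j=1$ and the unmatched terms vanish. The unconditional versions of (18) sum to $\int qF$, where $F=\Pi-G\bar\Pi/\bar G$ and $\Pi$ is the sum of $\pi_j$ over matched $j$. Note that $\bar F=0$.

Let $\Pi_i=\pi_i+\pi_{i-2}+\cdots$, with positive indices only. Then $\Pi_i=\mathcal T\{\Pi_{i-1}+I(i\text{ odd})\pi_0\}$. By Lemma 3 and (14), the $L^2$ norms of $\Pi_i$ and $\pi_0$ are at most $C\sqrt H/\varepsilon$. Also $M_2(\pi_0)\le\sqrt2\,h^{1/2-t}/\varepsilon\le C\sqrt H/\varepsilon$, by (11).

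Induction with Lemma 4 gives $M_2(\Pi_i)\le C\sqrt H/\varepsilon$, and then $M_2(F)\le C\sqrt H/\varepsilon$. Since $\omega_k=1$ on the $2h$-neighbourhood of the support of $F$, Lemma 1 yields (17). ∎

For admissible $c_1,\dots,c_K$, let $q_k$ be the functions from Lemma 2, and put

$$
\alpha(s)^2=\frac1{KH}\sum_k\|\omega_k\,(\varphi_s*q_k)\|_2^2.
$$

**Lemma 6.** *In Case II, suppose that the centering constants are fixed and admissible. There is a constant $C_1$ such that, with high probability, the following statements hold for all $s\in\mathcal S$.*

*(i) If $\max_\sigma\hat{\mathcal E}_\sigma(s)>e_s^2$, the true direction has the larger energy.*

*(ii) If $\max_\sigma\hat{\mathcal E}_\sigma(s)\le e_s^2$, then $\alpha(s)\le C_1e_s$.*

*Both remain true if each $\hat{\mathcal E}_\sigma(s)$ is altered by at most $e_s^2/20$.*

*Proof.* We may assume $\mathcal S\neq\emptyset$. Then $J\ge h^{-t}/\lambda$, so (11) gives $J\le2n^D\lambda^{-4}$. Every $s\in\mathcal S$ therefore satisfies $s\ge n^{-D/t}\ge n^{-2}$, and $|\mathcal S|=O(\lambda)$.

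The mean of $\hat{\mathcal E}_\sigma(s)$ is $\mathcal E_\sigma=(KH)^{-1}\sum_k\|\omega_kE\Gamma_{k1}\|_2^2$. At most one block contributes to each pair of observations. The kernel of this $U$-statistic is thus bounded by $C\lambda|VV'|s^{-1}I(|z_\sigma-z_\sigma'|\le2s)$. Hoeffding's variance formula and (13) give

$$
{\rm Var}\,\hat{\mathcal E}_\sigma(s)\le C\lambda^2\tau^2\Big(\frac1n+\frac1{n^2s}\Big)\le\frac{C\lambda^{12}e_s^4}{(n\tau\varepsilon^2)^2s^{1-4t}}\le C\lambda^{-4}e_s^4.
$$

The last step uses (11) and $D(1-4t)/t\le2(1-\zeta-2R)$, which follows from (12). By Chebyshev's inequality, with high probability $|\hat{\mathcal E}_\sigma(s)-\mathcal E_\sigma|\le e_s^2/20$ for all $s$ and $\sigma$.

Suppose that $\theta=v_+$; the other case is symmetric. Put $q_{ks}=\varphi_s*q_k$. On the support of $\omega_k$, up to an error $O(\tau Hs^t+\tau^{1+\eta})$, the function $E\Gamma_{k1}(b)$ equals

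$$
q_{ks}(b)\int_{-1/2}^{1/2} g_+(b,u)\,du\quad(\sigma=+),\qquad \int_{-1/2}^{1/2} q_{ks}(b+\varepsilon u)\,g_-(b,u)\,du\quad(\sigma=-).
$$

Split $g_-$ as in (8). By (7) and integration by parts in $u$, the part with $g^{(1)}$ is $O(\tau Hs/(\varrho\varepsilon))$. Since $\omega_k$ has Lipschitz constant $1/H$, the part with $g^{(2)}$, multiplied by $\omega_k$, has $L^2$ norm at most $C\varrho^t(\|\omega_kq_{ks}\|_2+\tau\varepsilon\sqrt H)$.

By (12), $\tau Hs^t+\tau\varepsilon=\lambda^2(Js^{2t}+s^t)e_s=o(e_s)$. For fixed $\varrho$, it follows that

$$
\mathcal E_+^{1/2}\ge c\,\alpha(s)-o(e_s),\qquad \mathcal E_-^{1/2}\le C\varrho^t\alpha(s)+o(e_s).
$$

A small constant $\varrho$ gives $\mathcal E_-\le\mathcal E_+/2+o(e_s^2)$.

Now consider any estimates within $e_s^2/10$ of $\mathcal E_\pm$. If one of them exceeds $e_s^2$, then $\mathcal E_+\ge0.9e_s^2$ and $\mathcal E_+-\mathcal E_->0.4e_s^2$, which proves (i). Otherwise $\mathcal E_+\le1.1e_s^2$, which proves (ii). ∎

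**Lemma 7.** *If $\varepsilon\ge\varepsilon_n$ and $\|\theta-v_\sigma\|\le n^{-8}$, the test chooses $v_\sigma$ with high probability.*

*Proof.* First let $\theta=v_\sigma$. If $\varepsilon>n^{-c_0}$, then $x_*^\top\theta=\sigma\varepsilon/4$, and the claim follows from (10) and (C2).

Let $\varepsilon\le n^{-c_0}$. By (10) and Lemma 3, we may work in the setting of Lemmas 2–6 with the extended samples. For fixed admissible centering constants, Lemma 2 and (14) give $\mu\ge2c_*\tau H$ in every block if $\theta=v_+$. If $\theta=v_-$, then $\mu=0$. Since $KN\asymp n/(J\lambda^2)$, (16) and (11) give

$$
{\rm Var}(\hat S)\le\frac{CJ\tau Q\lambda}{KN}\le(\tau H)^2\frac{CQ\lambda^3}{n\tau\varepsilon^2}=o((\tau H)^2). \tag{19}
$$

Put $c_k^\circ=E\hat c_k$. By (9), ${\rm Var}(\hat c_k)\le C/n_0$ and

$$
\gamma(a_k+0.19H)-C\tau^\beta\le c_k^\circ\le\gamma(a_k+0.31H)+C\tau^\beta.
$$

Every number within $cH$ of $c_k^\circ$ is thus admissible, for a small constant $c$.

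*Case I.* With centering constants $c_k^\circ$, (11), (12) and (16) give $|ES-\mu|=o(\tau H)$. Using $\hat c_k$ instead subtracts $K^{-1}\sum_k(\hat c_k-c_k^\circ)S_k^0$ from $\hat S$. Here $S_k^0$ is the average path sum in block $k$ for $V=I(Y>w)$, and it is independent of the second sample. By Lemma 5, the subtracted term has second moment at most

$$
\frac{C}{Kn_0}\Big(\tau^2+\frac{J\tau Q\lambda}{N}\Big)=o((\tau H)^2).
$$

We used (19), $Kn_0\asymp n\tau/\lambda^2$ and $n\tau H^2\ge\lambda^8$. The decision is therefore correct with high probability.

*Case II.* By (12), $(2\beta+1)\zeta<1/2$, so $n\tau H^4\ge n\tau^{1+4\beta}\to\infty$. By Chebyshev's inequality, all $\hat c_k$ are admissible except with probability $CK/(n_0H^2)\le C/(n\tau H^4)$. Condition on them.

If $\alpha(s)>C_1e_s$ for some $s\in\mathcal S$, Lemma 6 shows that the energies decide, and decide correctly, with high probability.

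Otherwise $\alpha(s)\le C_1e_s$ on $\mathcal S$. At the remaining scales, $\alpha(s)\le C\tau H$ and $Js^t<1/\lambda$. By (17) and the Cauchy–Schwarz inequality, the average of $|ES-\mu|$ over blocks is at most

$$
CJ\sum_ss^t\alpha(s)+CJ\tau^{1+\eta}\le C\tau H(|\mathcal S|\lambda^{-2}+\lambda^{-1})=o(\tau H).
$$

By (19) and Lemma 6, whichever rule of Step 5 applies is correct with high probability.

Finally, let $\|\theta-v_\sigma\|\le n^{-8}$. Choose a rotation $O$ with $O\theta=v_\sigma$ that moves points of $\mathcal X$ by at most $n^{-8}$. The law of $(Y,OX)$ belongs to $\mathcal P$ and has index $v_\sigma$, so the preceding argument applies to it.

Steps 1–3 use the covariates only through membership of $O(n^2)$ slabs, balls and cylinders. With probability $1-O(n^{-5})$, replacing $OX_i$ by $X_i$ changes none of these memberships. Because $s\ge n^{-2}$, it then changes the energies by $O_P(\lambda n^{-8}s^{-2})=O_P(\lambda n^{-4})$, uniformly in $s$. Since $e_s^2\ge(\tau\varepsilon)^2\ge n^{-2}$, the last assertion of Lemma 6 completes the proof. ∎

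## Appendix C: Proof of Theorems

**Proof of Theorem 1.** Let $v^*$ be a net point within $n^{-8}$ of $\theta$. By Lemma 7, each single test involving $v^*$ rejects it with probability at most $1/4$. By Hoeffding's inequality, $v^*$ loses some majority vote with probability at most $Cn^{8p}e^{-B/8}\le C/n$.

If $v^*$ loses no vote, every unbeaten point lies within $\varepsilon_{n'}$ of it. Hence

$$
E\|\hat\theta-\theta\|^2\le C(\varepsilon_{n'}^2+n^{-1})\le Cn^{-2R}\lambda^{9+6/\beta}.
$$

The largest of the three terms in brackets in the theorem equals $n^{-2R}$. ∎

**Proof of Theorem 2: upper bound.** For real $x$, direct calculation gives

$$
\begin{aligned}
x/\eta\ge1-2x&\iff x\ge r_0,&\qquad x\ge R_1(1-2x)&\iff x\ge r_1,\\
x\ge R_1(x/\eta)&\iff x\ge r_2,& x\ge R_2(x/\eta)&\iff x\ge r_3,
\end{aligned} \tag{20}
$$

and the cases of equality correspond.

If $\eta=\beta$, then $t^*=0$ and $r=r_0$. Apply Theorem 1 with $\zeta=1/(2\beta+1)$ and Hölder exponent $\min(t,1/4)$. Lowering the Hölder exponent at most doubles the constant in (C1).

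Let $\eta>\beta$. Both $r_1-r_0$ and $r_2-r_0$ have the sign of $t-(\eta-\beta)/(2\eta+1)$, and $r_3-r_0$ has the sign of $t-1/4$. This proves the assertion about $t^*$. It also allows us to assume $t\le t^*$, so that $r=\max(r_1,r_2,r_3)\le r_0$. Take $\zeta=1-2r$ if $r=r_1$, and $\zeta=r/\eta$ otherwise. Then $0\le\zeta\le1/(2\beta+1)$, and (20) gives $R\ge r$. Theorem 1 applies. ∎

**Proof of Theorem 2: lower bound.** We construct two mixtures of members of $\mathcal P$ that have different directions but cannot be distinguished. We keep $\lambda=\log n$; the other auxiliary symbols are defined anew.

*Step 1: the two directions.* Put $\varepsilon=n^{-r}\lambda^{-4}$ and

$$
\theta_0=(1,\varepsilon,0,\dots,0)^\top/\sqrt{1+\varepsilon^2},\qquad \theta_1=(1,0,\dots,0)^\top.
$$

Under hypothesis 0, let $P(Y>y|x)=y^{-(2-x_1-\varepsilon x_2)}$ for $y\ge1$. This law satisfies (C2) and (C3) with index $\theta_0$ and $L=1$. The variable $W=(2-X_1)\log Y$ is then conditionally exponential with rate $1+\varepsilon\psi(x)$, where $\psi(x)=-x_2/(2-x_1)\in[-1,1]$. Let $p_0(w|x)$ be its density. Hypothesis 1 will have index $\theta_1$ and link $1/(2-z)$.

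Take smooth nonnegative functions $\chi$ and $\phi$, supported in $[-1,1]$, with $\sum_{k\in\mathbb Z}\chi(\cdot-k)=\sum_{l\in\mathbb Z}\phi(\cdot-l)^2=1$. Let $K=\lfloor(1-2r)\lambda\rfloor$ and $m_0=\lceil1/(2r)\rceil$. For *levels* $k=0,\dots,K$ and for $m=1,\dots,m_0$, put

$$
G_{km}(w)=\chi(w-k)\,e^{-w}(-\varepsilon w)^m/m!,\qquad w\ge0.
$$

In the one case $r=1/2$, where $K=0$, we use no level at all. We have $G_{km}(0)=0$ and

$$
|G_{km}(w)|+|G_{km}'(w)|\le C\varepsilon\lambda e^{-w}I(|w-k|\le1). \tag{21}
$$

Define the remainder $\Omega$ by

$$
p_0(w|x)=e^{-w}-\sum_{k,m}\psi(x)^mG'_{km}(w)+\Omega(w|x).
$$

Taylor's formula gives $|\Omega|\le C\{\varepsilon(1+w)\}^{m_0+1}e^{-w}$ for $w<K$, and $|\Omega|\le C\varepsilon(1+w)e^{-(1-\varepsilon)w}$ for $w\ge K$. Therefore

$$
\int\Omega^2/p_0\,dw\le C(\varepsilon^{2m_0+2}+\varepsilon^2\lambda^2e^{-K})=o(1/n). \tag{22}
$$

*Step 2: a spatial scale for each level.* Call level $k$ *free* if $\eta<\infty$ and $k\le r\lambda/\eta$, and *random* otherwise. If $r=r_0$, there is no random level.

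Suppose that $r<r_0$. Then $r=\max(r_1,r_2,r_3)$ and $t<1/4$. For a random level, put $\zeta=k/\lambda\in[r/\eta,1-2r]$ and $D=r-\beta\zeta$. We claim that

$$
D\ge t,\qquad D\ge t(2-\zeta-2r),\qquad D\ge2t\{1-(2\beta+1)\zeta\}. \tag{23}
$$

The first inequality follows from $r\ge r_1$ and $\zeta\le1-2r$. The other two say that $r\ge R_1(\zeta)$ and $r\ge R_2(\zeta)$. They are affine in $\zeta$, so it suffices to check the two endpoints. Three of these four checks are given by (20). For the fourth, at $\zeta=1-2r$ we have $r-R_2(\zeta)=(1-4t)D\ge0$.

For each random level, set

$$
h_k=n^{-D/t}\le1/n,\qquad b_k=h_k^t\lambda^{-2}=n^{-r}e^{\beta k}\lambda^{-2}.
$$

Let $j=(k,m,l)$ range over random levels $k$, over $m\le m_0$, and over the $O(1/h_k)$ integers $l$ for which $\phi_j(x)=\phi(x_1/h_k-l)$ does not vanish identically on $\mathcal X$. For signs $\xi=(\xi_j)$, define the covariate density

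$$
f_\xi(x)=Z_\xi^{-1}\prod_j\{1+\xi_jb_k\phi_j(x)\psi(x)^m\},
$$

where $Z_\xi$ is the normalizing constant. At each point only $O(\lambda)$ factors differ from one. Each factor is $1+O(\lambda^{-2})$ and has $t$-Hölder constant $O(\lambda^{-2})$. Hence $f_\xi=1+O(1/\lambda)$, with Hölder constant $O(1/\lambda)$, and (C1) holds.

Both hypotheses use the design $f_\xi$. Under hypothesis 1, let

$$
P_\xi(W>w|x)=e^{-w}+\sum_j\xi_jb_k^{-1}\phi_j(x)G_{km}(w)+\sum_{k\text{ free}}\sum_m\psi(x)^mG_{km}(w). \tag{24}
$$

At a random level $\varepsilon\lambda/b_k=e^{-\beta k}/\lambda$, and at a free level $\varepsilon\lambda\le e^{-\eta k}/\lambda$. By (21), the first sum and its derivative are $O(e^{-(1+\beta)w}/\lambda)$. The second sum and its derivative are $O(e^{-(1+\eta)w}/\lambda)$.

Thus (24) defines a density between $e^{-w}/2$ and $3e^{-w}/2$. The first sum depends on $x$ only through $x_1$, and $e^{-w}=y^{-(2-x_1)}$. Hence (C2) and (C3) hold with index $\theta_1$ and $\ell_0=1$.

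*Step 3: the prior.* Under both hypotheses, give $\xi$ prior probability proportional to $Z_\xi^n$. Let $\bar P_0$ and $\bar P_1$ be the resulting laws of the sample. They give the same law to $\mathbf X=(X_1,\dots,X_n)$.

The prior cancels the normalizing constants. Given $\mathbf X$, the signs are therefore independent, with means

$$
\mu_j=\tanh\Big(\sum_i{\rm artanh}\,c_{ij}\Big),\qquad c_{ij}=b_k\phi_j(X_i)\psi(X_i)^m.
$$

Let $N_j$ count the observations with $\phi_j(X_i)\ne0$. For any such $i$,

$$
|\mu_j-c_{ij}|\le2b_k(N_j-1). \tag{25}
$$

Under hypothesis 1, put $\mu_{ij}=E[\xi_j|\mathbf X,W_1,\dots,W_{i-1}]$ and $\iota_k=(\varepsilon\lambda/b_k)^2e^{-k}$. For the same $i$, we claim that

$$
E[(\mu_{ij}-\mu_j)^2|\mathbf X]\le C\iota_k(N_j-1). \tag{26}
$$

By Jensen's inequality, the left side can only increase if all the other signs are added to the conditioning in $\mu_{ij}$. Given $\mathbf X$ and those signs, $\xi_j$ still has mean $\mu_j$. By Pinsker's inequality, the enlarged left side is at most twice the conditional mutual information between $\xi_j$ and $(W_1,\dots,W_{i-1})$.

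By convexity, this information is bounded by the largest Kullback–Leibler divergence between two conditional laws that differ only in $\xi_j$. Changing $\xi_j$ affects at most $N_j-1$ of these responses. By (21), it changes each of their laws by a $\chi^2$ divergence of at most $C\iota_k$. This proves (26).

*Step 4: the divergence.* The density in (24) is affine in $\xi$. Under $\bar P_1$, the density of $W_i$ given $\mathbf X$ and $W_1,\dots,W_{i-1}$ is thus obtained by replacing $\xi_j$ with $\mu_{ij}$. Since $\sum_lb_k^{-1}\phi_j(X_i)c_{ij}=\psi(X_i)^m$, this density differs from $p_0(w|X_i)$ by

$$
-\sum_j(\mu_{ij}-c_{ij})\,b_k^{-1}\phi_j(X_i)G'_{km}(w)-\Omega(w|X_i).
$$

At each $w$, a bounded number of terms in the sum are nonzero. Also $p_0\ge ce^{-w}$ for $w\le K+1$. We apply the chain rule and bound each Kullback–Leibler divergence by the $\chi^2$ divergence. By (21), (22), (25) and (26),

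$$
{\rm KL}(\bar P_1\|\bar P_0)\le C\sum_j\iota_k\,E\big[N_j\{\iota_k(N_j-1)+b_k^2(N_j-1)^2\}\big]+o(1).
$$

Given $\xi$, the count $N_j$ is binomial with mean at most $Cnh_k\le C$. Hence $E[N_j(N_j-1)]$ and $E[N_j(N_j-1)^2]$ are both $O(n^2h_k^2)$, and

$$
{\rm KL}(\bar P_1\|\bar P_0)\le C\sum_{k\text{ random}}n^2h_k(\iota_k^2+\iota_kb_k^2)+o(1).
$$

By (23),

$$
n^2h_k\iota_k^2=\lambda^{-4}n^{2-D/t-2(2\beta+1)\zeta}\le\lambda^{-4},\qquad
n^2h_k\iota_kb_k^2=\lambda^{-6}n^{2-D/t-\zeta-2r}\le\lambda^{-6}.
$$

There are at most $\lambda+1$ levels, so the divergence tends to zero. So does the total variation distance between $\bar P_0$ and $\bar P_1$.

Finally, $\|\theta_0-\theta_1\|\ge\varepsilon/2$. Under one of the two mixtures, any estimator therefore errs by at least $\varepsilon/4$ with probability at least $1/2-o(1)$. Its maximal risk over $\mathcal P$ is at least $c\varepsilon^2=cn^{-2r}\lambda^{-8}$. ∎
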